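\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\numberwithin{equation}{section}
\def\d{\,\mathrm{d}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hD}{\widehat\Delta_{n,p}}
\newcommand{\dto}{\xrightarrow{\mathrm d}}
\newcommand{\pto}{\xrightarrow{\Prob}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Exact Rates and Tail Conditions for Two-Sample Tests\\ Based on Repeatedly Integrated Quantiles}
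\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heavy tails complicate the comparison of two samples through their quantiles. We study the empirical $L^p$ distance $\hD$ between quantile functions integrated $n-1$ times, whose null limit Zou, Guan, Yuan and Feng obtained for smooth, light-tailed distributions. For every $n\ge2$, every $p\in[1,\infty]$ and every null distribution, we bound $\hD$ from above and below in probability by one explicit winsorized tail functional. The bounds hold at all sample sizes, need no moments, and have distribution-free constants. We then show that the Gaussian null limit holds if and only if the left tail is square integrable and the right tail passes an integral test with exponent $n-3/2+1/p$. Otherwise the scaled statistic diverges. Exact conditions were previously known for three pairs $(n,p)$. We also derive a Poisson limit beyond the threshold, the limit of the permutation distribution, and limits under fixed and local alternatives.
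\end{abstract}

\section{Introduction}

A natural way to decide whether two real samples share a distribution is to compare their quantile functions. For earnings or losses, such a comparison can be dominated by a few very large observations. Integrating the quantile functions from below dampens these observations, and it is useful to know exactly how heavy a tail each integration allows.

\citet{ZGYF26} introduced the metrics $\Delta_{n,p}$, which take the $L^p$ distance after $n-1$ integrations, and based permutation tests on them. Their Theorem~3.2 identifies the null limit of the plug-in statistic as the norm of a Gaussian process, and their Theorems~3.3 and~3.6 treat alternatives. These results assume a positive differentiable density $f$, regularity at the endpoints, and
\begin{equation}\label{eq-old}
\int_0^1\frac{t(1-t)}{f^2(F^{-1}(t))}\d t<\infty .
\end{equation}
This integral is at least twice the variance, and it diverges for the normal, exponential and Pareto laws. The assumptions do not weaken as $n$ grows. Convergence of the permutation distribution is a further hypothesis in their power analysis.

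Integrated quantile processes go back to the work on Lorenz curves by \citet{Goldie77} and \citet{CCH86}. \citet{JSH23} treated higher orders under smoothness and a moment of order above two. Exact conditions for Gaussian limits were found by \citet{MS92} for $L$-statistics, by \citet{Carcamo17} for repeatedly integrated \emph{distribution} functions, and by \citet{BK25} for the quantile process in $L^1$. The closest work is \citet{BK26}. It characterizes weak convergence of the once-integrated quantile process, and proves bootstrap consistency, under the $L^1$, uniform and Alexiewicz norms. In our notation these are the pairs $(n,p)=(2,1)$, $(2,\infty)$ and $(3,\infty)$. For other pairs, continuous mapping yields only sufficient conditions. Moreover, a criterion for root-$N$ convergence does not give the size of the statistic when the criterion fails.

This paper makes three contributions. First, we determine the order of the statistic under every null distribution and at every sample size (Theorem~\ref{thm-order}). The result is in the spirit of the two-sided bounds of \citet{BL19} for the expected Wasserstein distance, but it holds in probability and needs no moments. Its lower half rests on a distribution-free anti-concentration inequality for $L$-statistics. Second, we give the necessary and sufficient condition for the Gaussian null limit for all $(n,p)$, allowing atoms and gaps in the support (Theorem~\ref{thm-null}), and we find the limit for regularly varying tails beyond the threshold (Theorem~\ref{thm-poisson}). Third, we prove that the permutation distribution converges, and we obtain limits under fixed and local alternatives without densities.

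Section~\ref{sec-metrics} introduces the tail functionals and the anti-concentration inequality. Section~\ref{sec-testing} contains the testing results, Section~\ref{sec-examples} gives examples, and Section~\ref{sec-conclusion} concludes. All proofs are in the Supplementary Material that follows.

\textit{Notation.} Fix $n\ge2$ and $p\in[1,\infty]$, and set
\[
k:=n-1,\qquad \gamma:=n-\frac32+\frac1p,\qquad
b:=\begin{cases}p,&p<\infty,\\ 2,&p=\infty.\end{cases}
\]
A generic distribution function $F$ has left-continuous quantile function $Q=F^{-1}$, and $X\sim F$. We write $x_\pm=\max(\pm x,0)$, $\langle f,g\rangle=\int_0^1fg$, and $\|\cdot\|_p$ for the norm of $L^p(0,1)$. The constants implicit in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on $n$, $p$ and fixed auxiliary parameters such as $\eps$, but not on distributions or sample sizes.

\section{Repeatedly integrated quantiles and tail functionals}\label{sec-metrics}

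\subsection{The metric and the tail condition}

For $u,t\in[0,1]$, let
\[
\phi_u(t):=\frac{(u-t)^{k-1}}{(k-1)!}\1\{t<u\},\qquad
\Phi_u(t):=\frac{(u-t)_+^k}{k!},\qquad (A^ng)(u):=\langle\phi_u,g\rangle .
\]
If $\E X_-<\infty$, then $F^{[-n]}:=A^nQ$ is finite on $[0,1)$. The metric of \citet{ZGYF26} is $\Delta_{n,p}=\|F_X^{[-n]}-F_Y^{[-n]}\|_p$. We measure the tails of $F$ beyond a level $L\ge0$ by
\[
\tau_L(F):=\big\{\E(X+L)_-^2\big\}^{1/2}
+\left(\int_0^1\big[s^\gamma\{Q(1-s)-L\}_+\big]^b\,\frac{\d s}{s}\right)^{1/b}.
\]

\begin{condition}[Tails]\label{c-tail}
$\tau_0(F)<\infty$; that is,
\[
\E X_-^2<\infty\qquad\text{and}\qquad
\int_0^1\big\{s^\gamma Q(1-s)_+\big\}^b\,\frac{\d s}{s}<\infty .
\]
\end{condition}

The second requirement says that $X_+$ belongs to the Lorentz space $L^{1/\gamma,b}$. A finite variance, and hence \eqref{eq-old}, implies Condition~\ref{c-tail} for all $(n,p)$. For an arbitrary $F$ we use a winsorized version, defined for $0\le\delta\le1/2$ by
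\begin{equation}\label{eq-Lambda}
\begin{aligned}
\Lambda_F(\delta):={}&\left(\int_0^{1/2}\{Q(1/2)-Q(s\vee\delta)\}^2\d s\right)^{1/2}\\
&+\left(\int_0^{1/2}\big[s^\gamma\{Q(1-(s\vee\delta))-Q(1/2)\}\big]^b\,\frac{\d s}{s}\right)^{1/b},
\end{aligned}
\end{equation}
and by $\Lambda_F(\delta):=0$ for $\delta>1/2$. This function is nonincreasing and is finite for $\delta>0$. As $\delta\downarrow0$ it increases to $\Lambda_F(0)$, which is finite exactly under Condition~\ref{c-tail}.

\subsection{The Gaussian limit process}

Let $B$ be a Brownian bridge. For a bounded Borel set $W\subset\R$, define
\[
\G_F^W(u):=\int_W\phi_u(F(x))\,B(F(x))\d x,\qquad u\in[0,1].
\]
This is a continuous linear image of $B\in C[0,1]$, so it takes values in a separable subspace of $L^p(0,1)$ even when $p=\infty$.

\begin{proposition}\label{prop-G}
Let $F$ satisfy Condition~\ref{c-tail}.
\begin{enumerate}[{\rm(i)}]
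\item $F^{[-n]}\in L^p(0,1)$, and $F^{[-n]}\in C[0,1]$ if $p=\infty$.
\item As $L\to\infty$, $\G_F^{[-L,L]}$ converges in probability in $L^p(0,1)$ to a centered Gaussian element $\G_F$.
\item Unless $F$ is a point mass, the distribution function of $\|\G_F\|_p$ is continuous on $\R$ and strictly increasing on $[0,\infty)$.
\end{enumerate}
\end{proposition}

Under the assumptions of \citet{ZGYF26}, a change of variables gives $\G_F=A^n\{B/f(Q)\}$, which has the law of their limit process.

\subsection{An anti-concentration inequality}

Lower bounds for the statistic will come from the following inequality.

\begin{theorem}[Anti-concentration of $L$-statistics]\label{thm-anti}
For each $\eps\in(0,1)$ there is $C_0=C_0(\eps)$ with the following property. Let $\widehat F$ be the empirical distribution function of $N$ independent observations from any $F$. Let $J,w:(0,1)\to[0,\infty)$ be bounded Borel functions such that $J(v)\ge w(t)$ whenever $|v-t|\le(1-t)/2$, and $w=0$ outside $[C_0/N,1-C_0/N)$. Put
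$\sigma^2:=\iint(s\wedge t-st)w(s)w(t)\d Q(s)\d Q(t)$. Then
\[
\sup_{z\in\R}\ \Prob\left[\,\big|\langle J,\widehat F^{-1}\rangle-z\big|<\frac{\sigma}{C_0\sqrt N}\right]\le\eps .
\]
\end{theorem}

Thus an $L$-statistic with nonnegative weights is spread out at least on the scale of a winsorized standard error, whether or not it is approximately normal. The proof adapts the coupling method of \citet{Chatterjee19}.

\section{Two-sample testing: rates and limit theory}\label{sec-testing}

Let $\widehat F_X$ and $\widehat F_Y$ be the empirical distribution functions of independent i.i.d.\ samples of sizes $N$ and $M$ from $F_X$ and $F_Y$. The null hypothesis is $H_0:F_X=F_Y$, and $F$ denotes the common distribution. Set
\[
\hD:=\big\|A^n(\widehat F_X^{-1}-\widehat F_Y^{-1})\big\|_p,\qquad S:=N+M,\qquad r:=\sqrt{NM/S}.
\]
The statistic is finite whatever the distributions are.

\subsection{Order of the statistic and limiting distributions}

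\begin{theorem}[Order under an arbitrary null]\label{thm-order}
For each $\eps\in(0,1)$ there is $C=C(n,p,\eps)$ such that, under $H_0$, for every $F$ and all $N,M\ge1$,
\[
\Prob\left[\frac1C\,\Lambda_F\Big(\frac{C}{N\wedge M}\Big)\ \le\ r\hD\ \le\ C\,\Lambda_F\Big(\frac1{CS}\Big)\right]\ge1-\eps .
\]
\end{theorem}

For comparable sample sizes, both sides winsorize at a level of order $1/N$. The two levels cannot be made equal. Indeed, for $N=M\ge2$ and the Bernoulli$(1/N)$ law, the events $\hD=0$ and $\hD>0$ both have probability bounded away from zero.

\begin{theorem}[Exact condition for the null limit]\label{thm-null}
Assume $H_0$, let $F$ be arbitrary, and let $N,M\to\infty$ in any manner. If Condition~\ref{c-tail} holds, then
$r\hD\dto\|\G_F\|_p$.
If it fails, then $r\hD\pto\infty$.
\end{theorem}

Theorem~\ref{thm-null} contains Theorem~3.2 of \citet{ZGYF26}, and its hypothesis cannot be weakened. Convergence of the whole process needs one more condition, which concerns a single pair $(n,p)$.

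\begin{condition}[Gaps]\label{c-gap}
Either $(n,p)\ne(2,\infty)$, or $Q$ is continuous on $(0,1)$.
\end{condition}

\begin{proposition}\label{prop-process}
Let $F_X=F$ satisfy $\E X_-<\infty$ and Condition~\ref{c-gap}. Then $\sqrt N(\widehat F_X^{[-n]}-F^{[-n]})$ converges in distribution in $L^p(0,1)$ if and only if Condition~\ref{c-tail} holds. The limit is $\G_F$.
\end{proposition}

For $(2,1)$, $(2,\infty)$ and $(3,\infty)$, this proposition is due to \citet{BK26}, who also show that Condition~\ref{c-gap} cannot be dropped. By Theorem~\ref{thm-null}, the test statistic converges even when a gap prevents the process from doing so. The next two results describe what happens when Condition~\ref{c-tail} fails.

\begin{corollary}[Slower rates]\label{cor-rates}
Assume $H_0$, let $0\le\beta<1/2$, and let $M=M_N$ with $M/N$ bounded away from $0$ and $\infty$. Then $\hD=O_\Prob(N^{-\beta})$ as $N\to\infty$ if and only if
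\[
s^{1-\beta}|Q(s)|+s^{n-1+1/p-\beta}|Q(1-s)|=O(1)\qquad\text{as }s\downarrow0 .
\]
The same equivalence holds with $o_\Prob$ and $o$. With $\beta=0$, it characterizes $\hD\pto0$.
\end{corollary}

\begin{theorem}[Null limit beyond the threshold]\label{thm-poisson}
Assume $H_0$ and $\E X_-^2<\infty$, and let $s\mapsto Q(1-s)$ be regularly varying at zero with index $-\xi$, where $\xi>\gamma$. If $S\to\infty$ and $N/S\to\lambda\in(0,1)$, then
\[
\frac{S^{\,n-1+1/p}}{Q(1-1/S)}\,\hD\dto\|\mathbb V\|_{L^p(0,\infty)},
\]
where, for independent Poisson processes $\Pi_1,\Pi_2$ of rates $\lambda$ and $1-\lambda$,
\[
\mathbb V(y):=\frac1{k!}\int_0^\infty\left\{\Big(\frac{\Pi_1(s)}{\lambda}-y\Big)_+^k-\Big(\frac{\Pi_2(s)}{1-\lambda}-y\Big)_+^k\right\}\xi s^{-\xi-1}\d s .
\]
\end{theorem}

In this regime the largest observations determine the limit, as in the stable limits of \citet{CCHM86} for integrals of the empirical distribution function. We now turn to fixed alternatives.

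\begin{theorem}[Fixed alternatives]\label{thm-fixed}
Let $F_X\ne F_Y$ both satisfy Conditions~\ref{c-tail} and~\ref{c-gap}, and let $N,M\to\infty$ with $N/S\to\lambda\in[0,1]$. Put $\mu:=F_X^{[-n]}-F_Y^{[-n]}$ and $Z:=\sqrt{1-\lambda}\,\G_{F_X}-\sqrt\lambda\,\G_{F_Y}$, with independent terms. Then
\[
r(\hD-\Delta_{n,p})\dto
\begin{cases}
\int_{\{\mu\ne0\}}\sgn(\mu)Z+\int_{\{\mu=0\}}|Z|,&p=1,\\[3pt]
\|\mu\|_p^{1-p}\langle|\mu|^{p-1}\sgn(\mu),Z\rangle,&1<p<\infty,\\[3pt]
\max\{\sgn(\mu(u))Z(u):|\mu(u)|=\|\mu\|_\infty\},&p=\infty.
\end{cases}
\]
\end{theorem}

The first two formulas are those of Theorem~3.3 in \citet{ZGYF26}, now without smoothness. The case $p=\infty$ was not treated there.

\subsection{Permutation distribution}

Consider experiments indexed by $K$, with distributions $F_{X,K}$ and $F_{Y,K}$. As $K\to\infty$, assume that $N,M\to\infty$ and $N/S\to\lambda\in[0,1]$. Let $T^\pi$ be the statistic computed after a uniformly random split of the pooled data into groups of sizes $N$ and $M$. Write $\Prob_\pi$ for probability given the data, and $c^\pi$ for the $(1-\alpha)$ quantile of $T^\pi$ under $\Prob_\pi$, where $0<\alpha<1$. The test rejects when $\hD>c^\pi$.

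\begin{condition}[Uniform tails]\label{c-unif}
The sequence $(F_K)$ converges weakly to a distribution function $F$, and $\lim_{L\to\infty}\limsup_{K\to\infty}\tau_L(F_K)=0$.
\end{condition}

By Fatou's lemma, the limit $F$ then satisfies Condition~\ref{c-tail}. For a constant sequence the two conditions are equivalent, by dominated convergence.

\begin{theorem}[Permutation limit]\label{thm-perm}
Let $(F_{X,K})$ and $(F_{Y,K})$ satisfy Condition~\ref{c-unif} with limits $F_X$ and $F_Y$, and put $H:=\lambda F_X+(1-\lambda)F_Y$. Then the conditional law of $rT^\pi$ converges weakly, in probability, to the law of $\|\G_H\|_p$. If $H$ is not a point mass, then
\[
\sup_{x\in\R}\big|\Prob_\pi[rT^\pi\le x]-\Prob[\|\G_H\|_p\le x]\big|\pto0
\qquad\text{and}\qquad rc^\pi\pto c_H,
\]
where $c_H$ is the $(1-\alpha)$ quantile of $\|\G_H\|_p$.
\end{theorem}

The appearance of the mixture $H$ is familiar from \citet{CR13}. When $F_X=F_Y$, the uniform convergence is the hypothesis (3.7) of \citet{ZGYF26}.

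\subsection{Local power}

\begin{condition}[Drift]\label{c-drift}
$r(F_{X,K}^{[-n]}-F_{Y,K}^{[-n]})\to\zeta$ in $L^p(0,1)$.
\end{condition}

This holds with $\zeta=A^n\eta$ if the scaled quantile difference tends to $\eta$ in $L^2(0,1)$, as \citet{ZGYF26} assume.

\begin{theorem}[Local alternatives]\label{thm-local}
Let $(F_{X,K})$ and $(F_{Y,K})$ satisfy Condition~\ref{c-unif} with the same limit $F$. Suppose that $F$ is not a point mass and that Conditions~\ref{c-gap} and~\ref{c-drift} hold. Then $r\hD\dto\|\zeta+\G_F\|_p$. If this limit has no atom at $c_F$, the power of the permutation test tends to $\Prob[\|\zeta+\G_F\|_p>c_F]$.
\end{theorem}

Neither convergence of the quantile processes nor convergence of the permutation distribution is assumed.

\section{Examples}\label{sec-examples}

\paragraph{Pareto laws.} Let $Q(1-s)=s^{-1/a}$ and $N=M$. By Theorem~\ref{thm-order}, the exact order of $\hD$ in probability under $H_0$ is
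\[
N^{-1/2}\ \ (a>1/\gamma),\qquad N^{-1/2}(\log N)^{1/b}\ \ (a=1/\gamma),\qquad N^{1/a-\gamma-1/2}\ \ (a<1/\gamma).
\]
No Pareto law satisfies \eqref{eq-old}. For the four statistics used by \citet{ZGYF26}, the Gaussian null limit is available in the following ranges.
\begin{center}
\begin{tabular}{lcccc}
\hline
$(n,p)$&$(2,1)$&$(2,2)$&$(3,1)$&$(3,2)$\\
\hline
\citet{BK26} with continuous mapping&$a>2/3$&$a>2$&$a>2/3$&$a>2/3$\\
Theorem~\ref{thm-null} (exact range)&$a>2/3$&$a>1$&$a>2/5$&$a>1/2$\\
\hline
\end{tabular}
\end{center}
Every Pareto law is covered once $n$ is large enough. The experiment in Section~4.2 of \citet{ZGYF26} has $a=3/2$, $F_{X,K}^{-1}=Q$ and $F_{Y,K}^{-1}=(1+c/r)Q$, and lies outside their theory. Since $0\le F_{Y,K}^{-1}\le2Q$ eventually, Theorem~\ref{thm-local} applies with $\zeta=-cF^{[-n]}$ whenever $n\ge3$ or $p<6$.

\paragraph{Nonnegative integrable data.} Here $sQ(1-s)$ is bounded and $Q$ is integrable, so Condition~\ref{c-tail} holds if $\gamma\ge1$. If $\gamma<1$, it fails for the Pareto law with $a=1/\gamma>1$. Hence the Gaussian null limit holds for all nonnegative integrable laws exactly when $n\ge3$ or $p\le2$.

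\section{Conclusion}\label{sec-conclusion}

One winsorized functional determines the size of $\hD$ under every null distribution, and its boundedness is equivalent to the Gaussian null limit. Each integration raises the admissible growth exponent of the upper quantiles by one, while the left tail always needs a second moment. We have not identified the limit law at the critical Pareto index, where only the order is given. We also do not claim that our conditions are necessary under alternatives.

\section*{Supplementary Material}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Preliminaries}

Let $\nu_F$ be the measure on $(0,1)$ with $\nu_F([s,t))=Q(t)-Q(s)$. Since $\{x:s\le F(x)<t\}=[Q(s),Q(t))$, it is the image of Lebesgue measure under $F$, restricted to $(0,1)$. For a locally finite measure $\nu$ on $(0,1)$, let $\nu^-$ and $\nu^+$ be its restrictions to $(0,1/2)$ and $[1/2,1)$. Put $\Lambda(\nu):=\Lambda^-(\nu)+\Lambda^+(\nu)$, where
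\[
\Lambda^-(\nu)^2:=\int_0^{1/2}\nu([s,\tfrac12))^2\d s,\qquad
\Lambda^+(\nu)^b:=\int_0^{1/2}\big\{s^\gamma\nu([\tfrac12,1-s))\big\}^b\frac{\d s}s .
\]
This functional increases with $\nu$. Let $\nu_{F,\delta}$ be the restriction of $\nu_F$ to $[\delta,1-\delta)$, and let $\nu_F^L$ be the part of $\nu_F$ coming from $\{|x|>L\}$. Then
\begin{equation}\label{eq-id}
\Lambda(\nu_{F,\delta})=\Lambda_F(\delta),\qquad\text{and}\qquad \Lambda(\nu_F^L)=\tau_L(F)\ \text{ if }L\ge|Q(1/2)|.
\end{equation}
Put $I_j:=[1-2^{-j},1-2^{-j-1})$ and $a_j(\nu):=2^{-j\gamma}\nu(I_j)$ for $j\ge1$. For a finite measure $\rho$, put $\sigma(\rho)^2:=\iint(s\wedge t-st)\d\rho(s)\d\rho(t)$.

\begin{lemma}\label{lem-dyadic}
For $\beta>0$, $1\le q<\infty$ and any finite measure $\nu$ on $(0,1)$,
\begin{equation}\label{eq-hardy}
\int_0^{1/2}\big\{s^\beta\nu([\tfrac12,1-s))\big\}^q\frac{\d s}s\asymp\sum_j\{2^{-j\beta}\nu(I_j)\}^q .
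\end{equation}
Consequently
\[
\Lambda^+(\nu)^b\asymp\sum_ja_j(\nu)^b,\qquad \sigma(\nu^-)\asymp\Lambda^-(\nu),\qquad \sigma(\nu^+)^2\asymp\sum_j2^{-j}\nu(I_j)^2 .
\]
If $p=\infty$, then also $\sigma\big((1-t)^{k-1}\nu^+\big)\asymp\Lambda^+(\nu)$.
\end{lemma}

\begin{proof}
The relation \eqref{eq-hardy} is a form of Hardy's inequality. If $1-s\in I_j$, then $\nu(I_{j-1})\le\nu([\frac12,1-s))\le\sum_{i\le j}\nu(I_i)$, with $I_0:=\emptyset$. The first inequality gives $\gtrsim$. The second gives $\lesssim$, because convolution with $(2^{-i\beta})_{i\ge0}$ is bounded on $\ell^q$.

Let $U$ be uniform. If $\rho$ is carried by $(0,\frac12)$, put $V:=\rho([U,\frac12))$. If it is carried by $[\frac12,1)$, put $V:=\rho([\frac12,U))$. In both cases $\sigma(\rho)^2=\Var V$ and $\Prob[V\ne0]\le1/2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq-V}
\tfrac12\E V^2\le\sigma(\rho)^2\le\E V^2 .
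\end{equation}
The remaining claims follow from \eqref{eq-V} and from \eqref{eq-hardy} with $(\beta,q)=(\gamma,b)$ and $(1/2,2)$.
\end{proof}

For distribution functions $F_1,F_2$ we have $F_1^{-1}(v)-F_2^{-1}(v)=\int[\1\{F_1(x)<v\}-\1\{F_2(x)<v\}]\d x$, and the integrand has constant sign. Fubini's theorem gives
\begin{equation}\label{eq-layer}
\langle J,F_1^{-1}-F_2^{-1}\rangle=\int_\R\int_{F_1(x)}^{F_2(x)}J(v)\d v\d x
\end{equation}
whenever the left side converges absolutely. With $J=\phi_u$, this reads
\begin{equation}\label{eq-rep}
A^n(F_1^{-1}-F_2^{-1})(u)=\int_\R\{\Phi_u(F_1(x))-\Phi_u(F_2(x))\}\d x .
\end{equation}
For $n=2$, compare Lemma~2.4 of \citet{BK26}. We shall also use
\begin{equation}\label{eq-mean}
\Phi_u(y)-\Phi_u(z)=(z-y)\int_0^1\phi_u(\theta y+(1-\theta)z)\d\theta .
\end{equation}

\section{A maximal inequality}

We consider two sampling schemes. In scheme (A), $U_1,\dots,U_N$ are i.i.d.\ uniform and $\mathcal T:=(0,1)$. In scheme (B), they are drawn without replacement from $\{1/S,\dots,S/S\}$ and $\mathcal T:=\{1/S,\dots,(S-1)/S\}$. Let $\Gamma_N$ be their empirical distribution function, $\UU_N(t):=\sqrt N\{\Gamma_N(t)-t\}$, and
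\[
D_N[\nu](u):=\int\{\Phi_u(\Gamma_N(t))-\Phi_u(t)\}\d\nu(t).
\]
Primes denote the same objects for a second sample of size $M$. It is independent of the first in scheme (A), and consists of the undrawn points in scheme (B). The observations $Q(U_i)$ have empirical distribution function $\Gamma_N\circ F$, and we always generate samples in this way.

In both schemes $\{1-\Gamma_N(t)\}/(1-t)$, $t\in\mathcal T$, is a nonnegative martingale with mean one. For $\kappa\ge2$, Doob's inequality gives
\begin{equation}\label{eq-omega}
\Prob[\Omega_\kappa]\ge1-1/\kappa,\qquad\Omega_\kappa:=\{1-\Gamma_N(t)\le\kappa(1-t)\text{ for all }t\in\mathcal T\}.
\end{equation}

\begin{lemma}\label{lem-upper}
For each $\eps\in(0,1)$ there is $C_1=C_1(n,p,\eps)$ such that, in either scheme, for every $N$ and every $\nu$ carried by $\mathcal T$ with $\Lambda(\nu)<\infty$,
\[
\Prob\big[\sqrt N\|D_N[\nu]\|_p>C_1\Lambda(\nu)\big]\le\eps .
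\]
\end{lemma}

\begin{proof}
Take $\kappa=2/\eps$. By \eqref{eq-omega} and Markov's inequality, it suffices to show
\begin{equation}\label{eq-goal}
\E\big[\sqrt N\|D_N[\nu]\|_p\,;\,\Omega_\kappa\big]\lesssim\Lambda(\nu).
\end{equation}
We may assume that $\nu$ is finite. This is automatic in scheme (B). In scheme (A), for $u<1$, the integrand of $D_N[\nu](u)$ vanishes near $t=1$ and is at most $t$ in modulus near $t=0$, while $\int t\d\nu^-\le\Lambda^-(\nu)$. So $D_N[\nu]$ is the pointwise limit of its versions for compact restrictions of $\nu$, and Fatou's lemma applies.

\emph{Step 1: two estimates.} For finite $\rho$ carried by $\mathcal T$, let $R(\rho):=\sup_m|\int m\,\UU_N\d\rho|$, the supremum being over nonincreasing $m:(0,1)\to[0,1]$. We claim that
\begin{align}
\E R(\rho)&\lesssim\sigma(\rho)&&\text{if $\rho=\rho^-$ or $\rho=\rho^+$},\label{eq-R}\\
\big(\E[|\UU_N(t)|^q;\Omega_\kappa]\big)^{1/q}&\lesssim\min\{(1-t)^{1/2},\sqrt N(1-t)\}&&\text{for $t\in\mathcal T$ and fixed $q\ge1$}.\label{eq-mom}
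\end{align}
Consider scheme (A). Decomposing $m$ into its level sets shows that $R(\rho)=\sup_v|\int_{(0,v)}\UU_N\d\rho|$. Let $V_i$ be the variable $V$ of \eqref{eq-V} evaluated at $U_i$. Both $\rho([U_i\vee v,\frac12))$, in the first case, and $\rho([\frac12,U_i\wedge v))$, in the second, have the form $V_i\wedge c$ with $c$ depending only on $v$. Hence
\[
R(\rho)\le2\sup_{c>0}\Big|N^{-1/2}\sum_i\{V_i\wedge c-\E(V\wedge c)\}\Big| .
\]
Symmetrize with independent signs $e_i$, condition on the $V_i$, and label them in increasing order. The ratios $(V_i\wedge c)/V_i$, with $0/0:=1$, lie in $[0,1]$ and are nonincreasing in $i$. Summation by parts gives $|\sum_ie_i(V_i\wedge c)|\le\max_l|\sum_{i\le l}e_iV_i|$. Doob's $L^2$ inequality now yields $\E R(\rho)\le8(\E V^2)^{1/2}$, and \eqref{eq-V} proves \eqref{eq-R}.

On $\Omega_\kappa$ we have $|\UU_N(t)|\le\kappa\sqrt N(1-t)$, which gives \eqref{eq-mom} when $N(1-t)\le1$. When $N(1-t)\ge1$, Rosenthal's inequality gives $\E|\UU_N(t)|^q\lesssim(1-t)^{q/2}$.

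For scheme (B), we use Hoeffding's comparison theorem: the expectation of a convex function of a sum of vectors drawn without replacement is at most its value under drawing with replacement \citep[Proposition~A.1.9]{VW96}. Both $R(\rho)$ and $|\UU_N(t)|^q$ are convex in $(\Gamma_N(t))_{t\in\mathcal T}$. With replacement, this vector has the same law as in scheme (A). So both estimates carry over.

\emph{Step 2: the lower half.} By \eqref{eq-mean}, $\sqrt ND_N[\rho](u)=-\int m_u\UU_N\d\rho$, where $m_u(t):=\int_0^1\phi_u(\theta\Gamma_N(t)+(1-\theta)t)\d\theta$ is nonincreasing with values in $[0,1]$. Thus $\sqrt N\|D_N[\rho]\|_\infty\le R(\rho)$. With \eqref{eq-R} and Lemma~\ref{lem-dyadic}, this proves \eqref{eq-goal} for $\nu^-$. It also proves it for $\nu^+$ when $k=1$ and $p=\infty$.

\emph{Step 3: the upper half for $p<\infty$.} On $\Omega_\kappa$, both $t$ and $\Gamma_N(t)$ are at least $1-\kappa(1-t)$. The integrand of $D_N[\nu^+](1-s)$ therefore vanishes unless $t<1-s/\kappa$, and its modulus is at most $\{\kappa(1-t)\}^{k-1}|\Gamma_N(t)-t|$. With $\mathrm d\rho:=(1-t)^{k-1}|\UU_N|\d\nu^+$, we get
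\[
\sqrt N\,|D_N[\nu^+](1-s)|\le\kappa^{k-1}\rho([\tfrac12,1-s/\kappa)).
\]
By \eqref{eq-hardy} with $(\beta,q)=(1/p,p)$, it follows that $(\sqrt N\|D_N[\nu^+]\|_p)^p\lesssim\sum_j2^{-j}\rho(I_j)^p$ on $\Omega_\kappa$. Minkowski's inequality and \eqref{eq-mom} give $\E[2^{-j}\rho(I_j)^p;\Omega_\kappa]\lesssim a_j(\nu)^p$. Summing over $j$ proves \eqref{eq-goal} for $\nu^+$.

\emph{Step 4: the upper half for $p=\infty$ and $k\ge2$.} Here $\Phi_u'=-\phi_u$ and $|\Phi_u''(y)|\le(1-y)^{k-2}$ almost everywhere. On $\Omega_\kappa$, Taylor's formula gives
\[
\sqrt N\,|D_N[\nu^+](u)|\le\Big|\int\phi_u\UU_N\d\nu^+\Big|+\frac{\kappa^{k-2}}{\sqrt N}\int(1-t)^{k-2}\UU_N^2\d\nu^+ .
\]
The ratio $\phi_u(t)/(1-t)^{k-1}$ is nonincreasing in $t$ with values in $[0,1]$. So the first term is at most $R((1-t)^{k-1}\nu^+)$, whose mean is $\lesssim\Lambda^+(\nu)$. By \eqref{eq-mom} with $q=2$, the mean of the second term on $\Omega_\kappa$ is
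\[
\lesssim\sum_ja_j(\nu)\min\{(N2^{-j})^{-1/2},(N2^{-j})^{1/2}\}\lesssim\sup_ja_j(\nu)\lesssim\Lambda^+(\nu).\qedhere
\]
\end{proof}

\section{Proofs of the finite-sample results}

\begin{proof}[Proof of Theorem~\ref{thm-anti}]
We construct several samples whose laws are close to that of the original one, but whose $L$-statistics are well separated. Choose an integer $m\ge3/\eps$ and put $\theta:=\eps/(3m)$. Take $C_0\ge\max(16,4/\theta)$ so large that
\begin{equation}\label{eq-C0}
\frac{32}{C_0}+\frac{8m}{\theta\sqrt{C_0}}\le\frac\eps3 .
\end{equation}
Put $\delta:=C_0/N$, $\mathrm d\rho:=w\d\nu_F$ and $T:=\langle J,\widehat F^{-1}\rangle$. We may assume $\sigma=\sigma(\rho)>0$, and hence $\delta<1/2$. Define
\[
h(v):=\frac1\sigma\Big\{\rho([v,1))-\int s\d\rho(s)\Big\},\qquad
\Psi(t):=\int_0^th(v)\d v=\frac1\sigma\int(s\wedge t-st)\d\rho(s).
\]
The function $h$ is nonincreasing, has integral zero and $\|h\|_2=1$, and is constant on $(0,\delta]$ and on $[1-\delta,1)$. Therefore
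\[
|h|\le\delta^{-1/2},\qquad\rho((0,1))\le2\sigma\delta^{-1/2},\qquad0\le\Psi(t)\le\delta^{-1/2}(1-t),\qquad\int\Psi\d\rho=\sigma .
\]
For $i=1,\dots,m$, let $G_i(t):=t+i\theta N^{-1/2}\Psi(t)$. This is a distribution function on $[0,1]$ whose density differs from $1$ by at most $C_0^{-1/2}\le1/4$, and $0\le G_i(t)-t\le(1-t)/4$. Let $T_i$ be the value of $T$ for the sample $Q(G_i^{-1}(U_l))$, $l\le N$, where the same uniform variables are used for all $i$.

The chi-squared divergence of $N$ independent draws from $G_i$, relative to $N$ uniform draws, is $(1+i^2\theta^2/N)^N-1\le2m^2\theta^2$. So the laws of $T_i$ and $T$ are within $m\theta=\eps/3$ in total variation.

The $i$th sample has empirical distribution function $\Gamma_N\circ G_i\circ F$. By \eqref{eq-layer},
\[
T_i-T_{i+1}=\int\left(\int_{\Gamma_N(G_i(t))}^{\Gamma_N(G_{i+1}(t))}J(v)\d v\right)\d\nu_F(t),
\]
and the inner integral is nonnegative. The martingale $\{\Gamma_N(t)-t\}/(1-t)$ has variance at most $2/C_0$ at $t=1-\delta/2$. Hence, with probability at least $1-32/C_0$, we have $|\Gamma_N(t)-t|\le(1-t)/4$ for all $t\le1-\delta/2$. On this event $|\Gamma_N(G_i(t))-t|\le(1-t)/2$ for all $i$ and all $t\le1-\delta$. The hypothesis on $J$ and $w$ then gives
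\[
T_i-T_{i+1}\ge\int\{\Gamma_N(G_{i+1}(t))-\Gamma_N(G_i(t))\}\d\rho(t).
\]
The right side is an average of $N$ i.i.d.\ variables with values in $[0,2\sigma\delta^{-1/2}]$ and mean $d:=\theta\sigma N^{-1/2}$. By Chebyshev's inequality, it is below $d/2$ with probability at most $8\sigma\delta^{-1/2}/(Nd)=8/(\theta\sqrt{C_0})$.

By \eqref{eq-C0}, outside an event of probability at most $\eps/3$, all differences $T_i-T_{i+1}$ are at least $d/2$. At most one $T_i$ then lies in $(z-d/4,z+d/4)$. Consequently
\[
\Prob[|T-z|<d/4]\le\frac\eps3+\frac1m\sum_{i=1}^m\Prob[|T_i-z|<d/4]\le\frac\eps3+\frac1m+\frac\eps3\le\eps .
\]
Finally, $d/4\ge\sigma/(C_0\sqrt N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-order}]
Enlarging $C$ weakens both inequalities, and it suffices to obtain a failure probability of at most $7\eps$. Put $g:=\widehat F_X^{-1}-\widehat F_Y^{-1}$. By \eqref{eq-rep},
\begin{equation}\label{eq-two}
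A^ng(u)=\int\{\Phi_u(\Gamma_N(t))-\Phi_u(\Gamma_M'(t))\}\d\nu_F(t).
\end{equation}

\emph{Upper bound.} Let $\delta:=\eps/S$. With probability at least $1-2\eps$, all $S$ uniform variables lie in $(\delta,1-\delta)$. Then $A^ng=D_N[\nu_{F,\delta}]-D_M'[\nu_{F,\delta}]$. Since $r\le\sqrt{N\wedge M}$, Lemma~\ref{lem-upper} gives $r\hD\le2C_1\Lambda_F(\delta)$ with probability at least $1-4\eps$.

\emph{Lower bound.} By symmetry assume $N\le M$, so that $r\ge\sqrt{N/2}$. Now let $\delta:=C_0/N$, which we may assume is below $1/2$, and put $\nu:=\nu_{F,\delta}$. Given the second sample, $\langle J,g\rangle$ is an $L$-statistic minus a constant. We apply Theorem~\ref{thm-anti} conditionally, always setting $w=0$ outside $[\delta,1-\delta)$. Testing against the total area, and against intervals approaching $1$, parallels the necessity argument of \citet{BK26} for $(n,p)=(2,1)$.

First take $J(v)=(1-v)^k/k!$ and $w=(4^{-k}/k!)\1_{(0,1/2)}$. Then $|\langle J,g\rangle|=|\langle1,A^ng\rangle|\le\hD$. By Lemma~\ref{lem-dyadic}, $\sqrt N\hD\gtrsim\Lambda^-(\nu)$ with probability at least $1-\eps$.

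If $p=\infty$, take $J=\phi_1$ and $w=2^{1-k}\phi_1\1_{[1/2,1)}$. Since $A^ng$ is continuous on $[0,1]$, $|\langle J,g\rangle|=|A^ng(1)|\le\hD$. Hence $\sqrt N\hD\gtrsim\Lambda^+(\nu)$ with probability at least $1-\eps$.

If $p<\infty$, fix a smooth $\chi\ge0$ that is supported in $[1/8,7/4]$ and equals $1$ on $[1/4,3/2]$. For $j\ge1$, take $J_j(v):=\chi(2^j(1-v))$ and $w=\1_{I_j}$. The supports of the $J_j$ are compact in $(0,1)$, and each point lies in at most four of them. Integration by parts gives $\langle J_j,g\rangle=(-1)^k\langle J_j^{(k)},A^ng\rangle$. H\"older's inequality on each support then yields
\[
\big(\sqrt N\hD\big)^p\gtrsim\sum_jZ_j^p,\qquad Z_j:=\sqrt N\,2^{-j(k-1+1/p)}|\langle J_j,g\rangle| .
\]
For the $j$th weight, $\sigma\asymp2^{-j/2}\nu(I_j)$. Writing $a_j=a_j(\nu)$, we obtain $c=c(n,p,\eps)>0$ such that $\Prob[Z_j<ca_j]\le\eps$ for every $j$. By Markov's inequality,
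$\sum_ja_j^p\1\{Z_j<ca_j\}\le\frac12\sum_ja_j^p$
with probability at least $1-2\eps$. On that event $\sum_jZ_j^p\ge\frac12c^p\sum_ja_j^p\gtrsim\Lambda^+(\nu)^p$.

In all cases, $r\hD\gtrsim\Lambda(\nu)=\Lambda_F(C_0/N)$ with probability at least $1-3\eps$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-rates}]
By Theorem~\ref{thm-order} and monotonicity of $\Lambda_F$, $\hD=O_\Prob(N^{-\beta})$ if and only if $\Lambda_F(\delta)=O(\delta^{\beta-1/2})$ as $\delta\downarrow0$. Put $e(s):=s^{1/2}\{Q(\frac12)-Q(s)\}+s^\gamma\{Q(1-s)-Q(\frac12)\}$. Splitting the integrals in \eqref{eq-Lambda} at $\delta$ gives
\[
e(\delta)\lesssim\Lambda_F(\delta)\lesssim e(\delta)+\Big(\int_\delta^{1/2}e(s)^2\frac{\d s}s\Big)^{1/2}+\Big(\int_\delta^{1/2}e(s)^b\frac{\d s}s\Big)^{1/b}.
\]
Since $\beta<1/2$, the bound on $\Lambda_F$ is equivalent to $e(s)=O(s^{\beta-1/2})$, which is the stated condition. Each step remains valid with $o$ in place of $O$.
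\end{proof}

\section{Proofs of the Gaussian limits}

\begin{lemma}\label{lem-window}
Let $W\subset\R$ be a bounded Borel set, let $F_K\to F$ weakly, and let $N,M\to\infty$. In schemes (A) and (B) respectively, define $V_K(u)$ as
\[
\sqrt N\int_W\{\Phi_u(\Gamma_N\circ F_K)-\Phi_u(F_K)\}\d x
\qquad\text{and}\qquad
r\int_W\{\Phi_u(\Gamma_N\circ F_K)-\Phi_u(\Gamma_M'\circ F_K)\}\d x .
\]
Then $\|V_K\|_p\dto\|\G_F^W\|_p$. Under Condition~\ref{c-gap}, $V_K\dto\G_F^W$ in $L^p(0,1)$.
\end{lemma}

\begin{proof}
Put $B_K:=-\UU_N$ in scheme (A) and $B_K:=r(\Gamma_M'-\Gamma_N)$ in scheme (B). Then $B_K\dto B$ in $D[0,1]$. In scheme (A) this is Donsker's theorem. In scheme (B), $B_K$ is the partial-sum process of a random permutation of $M$ copies of $r/M$ and $N$ copies of $-r/N$. These numbers have sum zero, sum of squares one, and maximum modulus tending to zero, which are the hypotheses of \citet[Theorem~24.1]{Bill68}. By Skorokhod's representation, we may assume that $B_K\to B$ uniformly and argue along a fixed path. Both arguments of $\Phi_u$ then tend to $F(x)$ for almost every $x$. In scheme (B) this uses $N\Gamma_N(t)+M\Gamma_M'(t)=\lfloor St\rfloor$.

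Let $m_{K,u}(x)\in[0,1]$ be the average of $\phi_u$ between those two arguments. By \eqref{eq-mean} and dominated convergence, uniformly in $u$,
\[
V_K(u)=\int_WB_K(F_K(x))\,m_{K,u}(x)\d x=\int_WB(F(x))\,m_{K,u}(x)\d x+o(1).
\]
Let $u_K\to u\in[0,1]$. Then $m_{K,u_K}(x)\to\phi_u(F(x))$ for almost every $x$, except possibly on $\{F=u\}$ when $k=1$. This set contributes nothing if $u\in\{0,1\}$, since then $B(u)=0$. Otherwise its length is $Q(u+)-Q(u)$. So $V_K(u_K)\to\G_F^W(u)$ unless $k=1$ and $u$ is a jump point of $Q$. This gives bounded almost-everywhere convergence, which settles $p<\infty$. It gives uniform convergence if $k\ge2$ or $Q$ is continuous.

It remains to treat the norm when $k=1$, $p=\infty$ and $Q$ has jumps. The function $B\circ F$ is constant on $\{F=u\}$. At a jump point $u$, every limit point of $V_K(u_K)$ therefore lies between the one-sided limits $\G_F^W(u-)=\G_F^W(u)$ and $\G_F^W(u+)$. Both are at most $\|\G_F^W\|_\infty$ in modulus. Choosing $u_K$ to maximize $|V_K|$ and passing to subsequences, we get $\limsup_K\|V_K\|_\infty\le\|\G_F^W\|_\infty$. Almost-everywhere convergence gives the reverse inequality for the lower limit.
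\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-G}]
(i) By monotonicity, Condition~\ref{c-tail} makes $s^\gamma Q(1-s)_+$ bounded. Hence $\int_0^1(1-v)^{k-1+1/p}|Q(v)|\d v<\infty$. The function $u\mapsto\phi_u(v)$ has $L^p$ norm at most $(1-v)^{k-1+1/p}$, so Minkowski's inequality gives $F^{[-n]}\in L^p$. For $p=\infty$, continuity follows by dominated convergence.

(ii) Let $|Q(1/2)|\le L<L'$ and $W=\{L<|x|\le L'\}$. Lemma~\ref{lem-window} with $F_K=F$, Lemma~\ref{lem-upper}, \eqref{eq-id} and the portmanteau theorem give $\Prob[\|\G_F^W\|_p>C_1\tau_L(F)]\le\eps$. Since $\tau_L(F)\to0$, the family $\G_F^{[-L,L]}$ is Cauchy in probability. Its limit is centered Gaussian.

(iii) The variance of $\langle1,\G_F^{[-L,L]}\rangle=\int_{-L}^L(1-F)^kB(F)\d x/k!$ is nondecreasing in $L$ and eventually positive. So $\langle1,\G_F\rangle$ is a nondegenerate normal variable, and $\Prob[\G_F=0]=0$. The support of a centered Gaussian law on a separable Banach space is a linear subspace \citep[Theorem~3.6.1]{Bog98}. Thus $\|\G_F\|_p$ has support $[0,\infty)$, which gives strict increase. Gaussian laws are log-concave \citep{Borell74}. Hence $x\mapsto\log\Prob[\|\G_F\|_p\le x]$ is finite and concave on $(0,\infty)$, and therefore continuous there.
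\end{proof}

\begin{lemma}\label{lem-array}
Let $(F_K)$ satisfy Condition~\ref{c-unif}, with a limit $F$ satisfying Condition~\ref{c-gap}. If $\widehat F_K$ is based on $N\to\infty$ observations from $F_K$, then $\sqrt N(\widehat F_K^{[-n]}-F_K^{[-n]})\dto\G_F$ in $L^p(0,1)$, and in $C[0,1]$ if $p=\infty$.
\end{lemma}

\begin{proof}
For large $K$, $F_K$ satisfies Condition~\ref{c-tail}, so the process lies in the stated space. Split the integral in \eqref{eq-rep} at $|x|=L$. The inner part converges to $\G_F^{[-L,L]}$ by Lemma~\ref{lem-window}. The outer part is $\sqrt ND_N[\nu_{F_K}^L]$. The medians of the $F_K$ are bounded, so for large $L$ its norm exceeds $C_1\tau_L(F_K)$ with probability at most $\eps$. Let $K\to\infty$ and then $L\to\infty$, using Proposition~\ref{prop-G}(ii) and the usual approximation theorem \citep[Theorem~4.2]{Bill68}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-perm}]
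Since $H^{-1}$ lies pointwise between $F_X^{-1}$ and $F_Y^{-1}$, $H$ satisfies Condition~\ref{c-tail}. The pooled empirical distribution function $\widehat H$ converges weakly to $H$ in probability. We first show that
\begin{equation}\label{eq-pool}
\lim_{L\to\infty}\limsup_{K\to\infty}\Prob[\tau_L(\widehat H)>\eta]=0\qquad\text{for all }\eta>0 .
\end{equation}
Put $\bar\tau:=\tau_L(F_{X,K})+\tau_L(F_{Y,K})$. The square of the first term of $\tau_L(\widehat H)$ has mean at most $\bar\tau^2$. By \eqref{eq-omega}, with probability at least $1-2/\kappa$ we have $1-\widehat H\le\kappa\max(1-F_{X,K},1-F_{Y,K})$ everywhere. Then
\[
\widehat H^{-1}(1-s)\le F_{X,K}^{-1}(1-s/\kappa)\vee F_{Y,K}^{-1}(1-s/\kappa),
\]
so the second term of $\tau_L(\widehat H)$ is at most $\kappa^\gamma\bar\tau$. Condition~\ref{c-unif} now gives \eqref{eq-pool}.

Given the data, the permuted groups have empirical distribution functions $\Gamma_N\circ\widehat H$ and $\Gamma_M'\circ\widehat H$ in scheme (B), and $\nu_{\widehat H}$ is carried by $\mathcal T$. Let $T_L$ be the norm $\|V_K\|_p$ of Lemma~\ref{lem-window} for $F_K=\widehat H$ and $W=[-L,L]$. That lemma applies along subsequences on which $\widehat H\to H$ weakly almost surely. For bounded Lipschitz $f$, it follows that
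\[
\E_\pi f(T_L)\pto\E f(\|\G_H^{[-L,L]}\|_p).
\]
Moreover, by \eqref{eq-rep},
\[
|rT^\pi-T_L|\le\sqrt N\|D_N[\nu_{\widehat H}^L]\|_p+\sqrt M\|D_M'[\nu_{\widehat H}^L]\|_p .
\]
For large $L$, the event $|\widehat H^{-1}(1/2)|\le L$ has probability tending to one. On this event, Lemma~\ref{lem-upper} bounds the right side by $2C_1\tau_L(\widehat H)$ with conditional probability at least $1-2\eps$. By \eqref{eq-pool}, $\lim_L\limsup_K\E|f(rT^\pi)-f(T_L)|=0$. Proposition~\ref{prop-G}(ii) now gives $\E_\pi f(rT^\pi)\pto\E f(\|\G_H\|_p)$, which is the first claim. The other two follow from Proposition~\ref{prop-G}(iii), by P\'olya's theorem and uniqueness of the limiting quantile.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-null}]
Suppose that Condition~\ref{c-tail} holds. Passing to subsequences, we may assume that $N/S$ converges. Theorem~\ref{thm-perm} applies with $H=F$, and taking expectations gives $rT^\pi\dto\|\G_F\|_p$. Under $H_0$, $T^\pi$ and $\hD$ have the same unconditional law. If Condition~\ref{c-tail} fails, then $\Lambda_F(\delta)\to\infty$ as $\delta\downarrow0$, and Theorem~\ref{thm-order} gives divergence.
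\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-process}]
Sufficiency is Lemma~\ref{lem-array}. Conversely, if the process converges, the triangle inequality shows that $r\hD$ is bounded in probability under $H_0$ for $N=M$. Theorem~\ref{thm-null} then forces Condition~\ref{c-tail}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-fixed}]
By Lemma~\ref{lem-array} and independence, $Z_{N,M}:=r(\widehat F_X^{[-n]}-\widehat F_Y^{[-n]}-\mu)\dto Z$. We have $r(\hD-\Delta_{n,p})=\psi_r(Z_{N,M})$, where $\psi_r(z):=r(\|\mu+z/r\|_p-\|\mu\|_p)$. The maps $\psi_r$ are $1$-Lipschitz. By convexity they converge pointwise to the directional derivative $\psi$ of the norm at $\mu$. Hence $\psi_r(Z_{N,M})\dto\psi(Z)$. Also $\mu\ne0$, because $\mu^{(k)}=F_X^{-1}-F_Y^{-1}$ almost everywhere. The displayed formulas are the standard directional derivatives of the norms of $L^1$, $L^p$ and $C[0,1]$ at a nonzero point.
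\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-local}]
By Lemma~\ref{lem-array} and Condition~\ref{c-drift}, $r(\widehat F_X^{[-n]}-\widehat F_Y^{[-n]})$ converges in distribution to $\zeta+\sqrt{1-\lambda}\,\G_F-\sqrt\lambda\,\G_F'$, where $\G_F'$ is an independent copy of $\G_F$. This has the law of $\zeta+\G_F$. Take norms, and combine $rc^\pi\pto c_F$ from Theorem~\ref{thm-perm} with Slutsky's lemma.
\end{proof}

\section{Proof of the Poisson limit}

\begin{proof}[Proof of Theorem~\ref{thm-poisson}]
Almost surely, the expression in braces defining $\mathbb V$ vanishes for small $s$. By the law of the iterated logarithm, its $L^p(0,\infty)$ norm is $O(s^{k-1+1/p}s^{1/2}\log s)=O(s^\gamma\log s)$ as $s\to\infty$. Since $\xi>\gamma$, the integral converges absolutely in $L^p(0,\infty)$. Its restriction $\mathbb V_L$ to $s\in(1/L,L]$ therefore tends to $\mathbb V$ almost surely.

Put $q(s):=Q(1-s)$ and $c_S:=S^{\gamma+1/2}/q(1/S)$, the normalization in the theorem. For $L>1$, split the integral \eqref{eq-two} at $1-L/S$ and $1-1/(LS)$. The last piece vanishes unless some uniform variable exceeds $1-1/(LS)$, which has probability at most $1/L$.

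For the first piece, $\Lambda^-(\nu_F)<\infty$, and $s^\gamma q(s)$ is regularly varying with negative index. Karamata's theorem gives $\Lambda(\nu_F|_{(0,1-\delta)})=O(\delta^\gamma q(\delta))$ as $\delta\downarrow0$. By Lemma~\ref{lem-upper}, for large $S$ and with probability at least $1-2\eps$, the norm of this piece times $c_S$ is at most
\[
C'c_SS^{-1/2}(L/S)^\gamma q(L/S)\longrightarrow C'L^{\gamma-\xi},
\]
where $C'$ does not depend on $L$ or $S$.

In the middle piece, substitute $t=1-s/S$ and $u=1-y/S$. Its norm times $c_S$ equals the $L^p(0,\infty)$ norm of
\begin{equation}\label{eq-mid}
y\mapsto\frac1{k!}\int_{(1/L,L]}\left\{\Big(\frac SN\Pi_{1,S}(s)-y\Big)_+^k-\Big(\frac SM\Pi_{2,S}(s)-y\Big)_+^k\right\}\d\omega_S(s).
\end{equation}
Here $\Pi_{i,S}(s)$ counts the uniform variables of sample $i$ that exceed $1-s/S$, and
\[
\omega_S((s_1,s_2])=\frac{q(s_1/S)-q(s_2/S)}{q(1/S)}\longrightarrow s_1^{-\xi}-s_2^{-\xi}.
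\]
On $[0,L]$ the two point processes converge in total variation to those of $\Pi_1$ and $\Pi_2$: the counts converge, and given the counts the points are independent and uniform. For a fixed finite configuration of points, \eqref{eq-mid} is a finite linear combination of functions $(c-y)_+^k$. The knots $c$ converge, and so do the coefficients, because the limit of $\omega_S$ has no atoms. Hence the norm of \eqref{eq-mid} converges in distribution to $\|\mathbb V_L\|_{L^p(0,\infty)}$. Letting $L\to\infty$ completes the proof.
\end{proof}

\end{document}
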